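\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,float,algorithm,hyperref}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\lsc}{\Phi_{lsc}^{\R}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\wto}{\rightharpoonup}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{example}[lemma]{Example}
\newtheorem{assumption}[lemma]{Assumption}

\title{Primal-dual algorithm for abstract convex functions:\\
weak convergence, sharp stepsizes and irregular coefficients}
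\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Chambolle--Pock algorithm of Bednarczuk and Tran for functions that are abstract convex with respect to quadratics. Their convergence theorem requires finite dimension and vanishing increments of the quadratic coefficients. We show that either requirement can be removed. In finite dimension the increments may be arbitrary. In Hilbert spaces the iterates converge weakly to a saddle point for weakly lower semicontinuous objectives, in a larger stepsize range whose constant is optimal. Both results allow unbounded coefficients.
\end{abstract}

\section{Introduction}
Let $X,Y$ be real Hilbert spaces. We are concerned with the problem
\begin{equation}\label{SP}
\inf_{x\in X}\sup_{y\in Y}\ \Lag(x,y):=f(x)+\ip{Lx}{y}-g^*(y),\tag{SP}
\end{equation}
where $L:X\to Y$ is bounded and linear, $g$ is proper, lower semicontinuous (lsc) and convex, and $f$ is a supremum of quadratic functions. Such an $f$ is abstract convex in the sense of \cite{Rub}, and it need not be convex or weakly convex.

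Building on the abstract proximal operator of \cite{BLT}, Bednarczuk and Tran \cite{BT} adapted the Chambolle--Pock algorithm \cite{CP} to \eqref{SP}. The dual stepsize $\tau$ is fixed, while the primal stepsize is $1/c_n$, with
\[
c_n=\frac1\sigma+2a_n .
\]
The coefficients $a_n$ come from abstract subgradients along the run, so their regularity is not known in advance. The main result of \cite{BT}, Theorem~3.3, asserts convergence to a global saddle point when
\begin{equation}\label{old}
\dim X,\ \dim Y<\infty,\qquad \sigma\tau\|L\|^2<1,\qquad
\sigma c_n>\sqrt{\sigma\tau}\,\|L\|,\qquad a_n-a_{n+1}\to0 .
\end{equation}

\emph{Our goal is to prove convergence of the same algorithm in Hilbert spaces, with larger steps, and without regularity of $(a_n)$.}

For convex $f$ and $a_n\equiv0$, the stepsize range was enlarged to $\sigma\tau\|L\|^2<4/3$ in \cite{HMXY,LY}. Banert, Upadhyaya and Giselsson \cite{BUG} proved weak convergence in this range and showed that it is tight; other extrapolation parameters are treated in \cite{BUG,Up}. The variable stepsizes of \cite{Gold} must have summable relative decreases. For nonconvex problems, existing results assume a convex total objective \cite{MSMC}, are local under a sharpness condition \cite{BST}, or lead to critical points \cite{AS,SBMS,TCP}. We know of no improvement of \cite[Theorem~3.3]{BT}.

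Our main result is Theorem~\ref{main}. It has two principal consequences.
\begin{itemize}
\item In finite dimension, the single condition $\liminf c_n>\tau\|L\|^2$ gives convergence to a saddle point. The sequence $(a_n)$ may oscillate, jump and be unbounded.
\item In Hilbert spaces, the iterates converge weakly to a saddle point if $f$ is weakly lsc, $\limsup(a_n-a_{n+1})\le0$ and $\liminf c_n>\frac34\tau\|L\|^2$. The constant $\frac34$ cannot be lowered, and weak lower semicontinuity cannot be omitted.
\end{itemize}
For $L\ne0$, each statement contains the convergence result under \eqref{old}. The second also contains the $4/3$ theorem for convex $f$. The main difficulty is the dual sequence when $(a_n)$ is unbounded, because the primal residual $c_n(x_{n+1}-x_n)$ is then not controlled by $x_{n+1}-x_n\to0$. We show that $c_n$ grows at most linearly, prove convergence along a set of density one, and recover the remaining indices by a Tauberian argument. Two cases left open are described in Remark~\ref{open}.

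Section~\ref{s:pre} recalls the abstract subdifferential and proximal step. Section~\ref{s:alg} states the algorithm and the theorem, and treats the primal iterates. Section~\ref{s:dual} treats the dual iterates. Section~\ref{s:ex} contains examples.

\section{Preliminaries}\label{s:pre}
\subsection{\texorpdfstring{$\lsc$}{Phi}-Convex Functions}
We write $\wto$ for weak convergence, and ``weakly lsc'' means sequentially weakly lsc. The class $\lsc$ consists of the pairs $\phi=(a,u)\in\R\times X$, viewed as functions $\phi(x)=-a\|x\|^2+\ip ux$.

\begin{definition}
A function $h:X\to(-\infty,+\infty]$ is \emph{$\lsc$-convex} if it is a supremum of functions $\phi+b$ with $\phi\in\lsc$ and $b\in\R$. For $w\in\dom h$, its \emph{$\lsc$-subdifferential} is
\[
\partial_{lsc}^\R h(w)=\{\phi\in\lsc:\ h(x)-h(w)\ge\phi(x)-\phi(w)\ \text{ for all }x\in X\}.
\]
\end{definition}
Every $\lsc$-convex function is lsc, hence weakly lsc if $\dim X<\infty$. Every lsc function that is bounded below is $\lsc$-convex \cite[Proposition~6.3]{Rub}.

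\subsection{\texorpdfstring{$\lsc$}{Phi}-Proximal Operator}
For $\sigma>0$, the duality map of \cite{BLT,BT} is
\[
J_\sigma(w)=\{(a,cw):\ a\in\R,\ c=1/\sigma+2a\ge0\}.
\]
A point $w'\in\dom h$ is a $\lsc$-proximal point of $h$ at $w$ if $\phi-\phi'\in\partial_{lsc}^\R h(w')$ for some $\phi\in J_\sigma(w)$ and $\phi'\in J_\sigma(w')$. As in \cite{BT}, we use this relation in the form of an inequality.

\begin{proposition}\label{three}
Let $w'\in\dom h$, $\phi=(a,cw)\in J_\sigma(w)$ and $\phi'=(a',c'w')\in J_\sigma(w')$. Then $\phi-\phi'\in\partial_{lsc}^\R h(w')$ if and only if
\[
(\forall x\in X)\quad h(x)+\frac c2\|x-w\|^2\ \ge\ h(w')+\frac c2\|w'-w\|^2+\frac{c'}2\|x-w'\|^2 .
\]
\end{proposition}
\begin{proof}
The function $\phi-\phi'$ differs from $\frac{c'}2\|\cdot-w'\|^2-\frac c2\|\cdot-w\|^2$ by a constant.
\end{proof}

\subsection{Real Sequences}
The \emph{means} of a sequence $(\alpha_n)$ are $\frac1N\sum_{n=1}^N\alpha_n$. A set $I\subset\N$ has \emph{density one} if $|I\cap[1,N]|/N\to1$. We need three classical facts: \cite[Lemma~5.31]{BC}, Kronecker's lemma, and the Koopman--von Neumann lemma \cite[Theorem~1.20]{Wal}.

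\begin{lemma}\label{seq}
Let $\alpha_n\ge0$ for all $n$.
\begin{enumerate}[label=(\roman*)]
\item If $\alpha_{n+1}\le(1+\beta_n)\alpha_n+\gamma_n$ with summable $\beta_n,\gamma_n\ge0$, then $(\alpha_n)$ converges.
\item If $\sum_{n\ge1}\alpha_n/n<\infty$, then the means of $(\alpha_n)$ tend to $0$.
\item If the means tend to $0$, then $\alpha_n\to0$ along a set of density one. The converse holds when $(\alpha_n)$ is bounded.
\end{enumerate}
\end{lemma}

\section{\texorpdfstring{$\lsc$}{Phi}-Primal-Dual Algorithm}\label{s:alg}
Let $S$ be the set of saddle points of \eqref{SP}, that is, of pairs $(x^*,y^*)\in\dom f\times\dom g^*$ with
\[
(\forall (x,y)\in X\times Y)\quad \Lag(x^*,y)\le\Lag(x^*,y^*)\le\Lag(x,y^*).
\]
If $S\neq\emptyset$, then $\Lag$ takes a single value $v$ on $S$, and $S=S_X\times S_Y$, where
\[
S_X=\{x:\ \Lag(x,y)\le v\ \ \forall y\in\dom g^*\},\qquad
S_Y=\{y:\ \Lag(x,y)\ge v\ \ \forall x\in\dom f\}.
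\]
The elements of $S_X$ are the global minimizers of $f+g\circ L$.

\begin{assumption}\label{ass}
The function $f$ is proper and $\lsc$-convex, $g$ is proper lsc convex, $L$ is bounded and linear, and $S\ne\emptyset$.
\end{assumption}

\begin{algorithm}[H]
\caption{$\lsc$-Chambolle--Pock Algorithm \cite{BT}}\label{alg}
\textbf{Initialize:} $\tau,\sigma>0$, $(x_0,y_0)\in X\times Y$, $x_{-1}=x_0$, and $\phi_0=(a_0,c_0x_0)\in J_\sigma(x_0)$.\\
\textbf{Update:} For $n\in\N$,
\begin{itemize}
\item Dual step: $y_{n+1}=\prox_{\tau g^*}\big(y_n+\tau L(2x_n-x_{n-1})\big)$.
\item Primal step: find $x_{n+1}$ and $\phi_{n+1}=(a_{n+1},c_{n+1}x_{n+1})\in J_\sigma(x_{n+1})$ with
\begin{equation}\label{incl}
\phi_n-\phi_{n+1}\in\partial_{lsc}^\R\big(f+\ip{L^*y_{n+1}}{\cdot}\big)(x_{n+1}).
\end{equation}
Stop if there is no such pair.
\end{itemize}
\end{algorithm}

Inclusion \eqref{incl} is the form of the primal step analyzed in \cite[(20) and (22)]{BT}. By Proposition~\ref{three}, it says that $x_{n+1}$ minimizes $f+\ip{L^*y_{n+1}}{\cdot}+\frac{c_n}2\|\cdot-x_n\|^2$ and that $c_{n+1}$ is a modulus of quadratic growth at this minimizer. Minimization alone would not suffice, since it can stall at a local minimum. Like \cite{BT}, we consider runs that do not stop.

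Our stepsize condition is that, for some $\kappa>\tau\|L\|^2$ and all large $n$,
\begin{equation}\label{C}
c_n\ge\kappa\qquad\text{or}\qquad c_n\ge\tfrac34\max\{\kappa,c_{n-1}\}.\tag{C}
\end{equation}
The alternative may depend on $n$. Condition \eqref{C} holds in each of the cases
\begin{gather}
\liminf c_n>\tau\|L\|^2;\tag{C1}\label{C1}\\
\liminf c_n>\tfrac34\tau\|L\|^2\quad\text{and}\quad\limsup\,(a_n-a_{n+1})\le0.\tag{C2}\label{C2}
\end{gather}
For \eqref{C2}, take $\tau\|L\|^2<\kappa<\frac43\liminf c_n$; then $c_{n-1}\le c_n+\kappa/4\le\frac43c_n$ for large $n$.

We set $d_n=x_n-x_{n-1}$, $z_n=y_n+\tau Ld_n$ and
\[
q_n(x)=\frac{c_n}2\|x-x_n\|^2,\qquad r_n(y)=\frac1{2\tau}\|y-z_n\|^2,\qquad E_n(x,y)=q_n(x)+r_n(y).
\]

\begin{theorem}\label{main}
Let Assumption~\ref{ass} hold, and let $(x_n,y_n,a_n)_{n\in\N}$ be generated by Algorithm~\ref{alg} and satisfy \eqref{C}.
\begin{enumerate}[label=(\roman*)]
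\item There is $C_0\ge0$ such that, for all $N\ge1$ and $(x,y)\in\dom f\times\dom g^*$,
\[
\sum_{n=1}^N\big[\Lag(x_n,y)-\Lag(x,y_n)\big]\le E_0(x,y)-E_N(x,y)+C_0 .
\]
One can take $C_0=0$ if $c_n\ge\tau\|L\|^2$ for all $n$.
\item The sequence $(x_n,y_n)$ is bounded, $\Lag(x_n,y_n)\to v$, and
\[
\sum_n\big(c_n\|x_{n+1}-x_n\|^2+\|y_{n+1}-y_n\|^2\big)<\infty .
\]
\item If $f$ is weakly lsc, then $x_n\wto\hat x$ for some $\hat x\in S_X$. If $(a_n)$ is unbounded, then $S_X=\{\hat x\}$ and $x_n\to\hat x$ in norm, whether or not $f$ is weakly lsc.
\item There is $\hat y\in S_Y$ such that $y_n\wto\hat y$ along a set of density one. The whole sequence converges weakly to $\hat y$ in each of the following cases:
\begin{enumerate}[label=(\alph*)]
\item $Y$ is finite dimensional;
\item for every $\varepsilon>0$ there is $K\ge0$ with $a_n-a_{n+m}\le K+\varepsilon m$ for all $n,m\in\N$;
\item there are $(x^*,y^*)\in S$ and $\alpha>0$ with $\Lag(\cdot,y^*)\ge v+\frac\alpha2\|\cdot-x^*\|^2$.
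\end{enumerate}
\end{enumerate}
\end{theorem}

Case (b) covers all bounded sequences $(a_n)$. It also covers those with $\limsup(a_n-a_{n+1})\le0$: take $K=\sum_n\max\{a_n-a_{n+1}-\varepsilon,0\}$. This gives the two results announced in the introduction.

\begin{corollary}\label{cor}
Let Assumption~\ref{ass} hold and let $(x_n,y_n,a_n)_{n\in\N}$ be generated by Algorithm~\ref{alg}.
\begin{enumerate}[label=(\roman*)]
\item If $X,Y$ are finite dimensional and \eqref{C1}, or just \eqref{C}, holds, then $(x_n,y_n)$ converges to a saddle point.
\item If $f$ is weakly lsc and \eqref{C2} holds, then $(x_n,y_n)$ converges weakly to a saddle point.
\end{enumerate}
\end{corollary}

We prove (i)--(iii) of the theorem here and (iv) in Section~\ref{s:dual}. The variable $z_n$ and the square completed in the second case of \eqref{claim} below come from the analysis of constant stepsizes in \cite{BUG}.

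\begin{proof}[Proof of Theorem~\ref{main}(i)--(iii)]
For $n\ge1$ we have $x_n\in\dom f$ and $y_n\in\dom g^*$. Put
\[
\Lag_n=\Lag(x_n,y_n),\quad e_n=y_n-y_{n-1},\quad u_n=z_n-z_{n-1},\quad p_n=c_{n-1}d_n,\quad \mu_n=c_n-c_{n-1}.
\]
Let $n\ge1$, $x\in\dom f$ and $y\in\dom g^*$. By Proposition~\ref{three},
\begin{equation}\label{P}
\Lag_n-\Lag(x,y_n)\le q_{n-1}(x)-q_n(x)-q_{n-1}(x_n)=\ip{p_n}{x-x_n}-\frac{\mu_n}2\|x-x_n\|^2 .
\end{equation}
Since $u_n=e_n+\tau L(d_n-d_{n-1})$, the dual step reads
\begin{equation}\label{sub}
Lx_n-u_n/\tau\in\partial g^*(y_n).
\end{equation}
Therefore
\begin{equation}\label{D}
\Lag(x_n,y)-\Lag_n\le\frac1\tau\ip{u_n}{y-y_n}=r_{n-1}(y)-r_n(y)+r_n(y_n)-r_{n-1}(y_n).
\end{equation}
The sum of \eqref{P} and \eqref{D} is
\begin{equation}\label{G}
\Lag(x_n,y)-\Lag(x,y_n)\le E_{n-1}(x,y)-E_n(x,y)-R_{n-1},
\end{equation}
where
\[
2R_n=c_n\|d_{n+1}\|^2-\tau\|Ld_{n+1}\|^2+\frac1\tau\|e_{n+1}-\tau Ld_n\|^2 .
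\]
Adding \eqref{P} at index $n$ with $x=x_{n+1}$ to \eqref{P} at index $n+1$ with $x=x_n$ gives
\begin{equation}\label{M}
\ip{Ld_{n+1}}{e_{n+1}}+\ip{p_{n+1}-p_n}{d_{n+1}}+\frac{c_{n+1}-c_{n-1}}2\|d_{n+1}\|^2\le0 .
\end{equation}

We start with (i) and (ii). Let \eqref{C} hold for $n\ge n_0\ge1$, so that $c_n\ge\frac34\kappa$ for these $n$. Put $B=\kappa\,\mathrm{Id}-\tau L^*L$ and $\delta=1-\tau\|L\|^2/\kappa\in(0,1]$. Then $\|d\|_B^2:=\ip{Bd}d\ge\delta\kappa\|d\|^2$. Define
\[
T_n=\tfrac12|c_{n-1}-\kappa|\,\|d_n\|^2+\tfrac12\|d_n\|_B^2\ge0 .
\]
We claim that for each $n\ge n_0$ there is $\lambda_n\in\{0,\frac12\}$ with
\begin{equation}\label{claim}
2R_n\ge T_{n+1}-T_n+\frac\delta4c_n\|d_{n+1}\|^2+\frac1\tau\|e_{n+1}-\tau L(d_n-\lambda_nd_{n+1})\|^2 .
\end{equation}
If $c_n\ge\kappa$, then $c_n\|d_{n+1}\|^2-\tau\|Ld_{n+1}\|^2=2T_{n+1}$ and $T_{n+1}\ge\frac\delta2c_n\|d_{n+1}\|^2$. So \eqref{claim} holds with $\lambda_n=0$.

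If $c_n<\kappa$, we add the left side of \eqref{M} to $2R_n$ and complete the square in $e_{n+1}$:
\begin{align*}
2R_n\ge{}&\frac1\tau\big\|e_{n+1}-\tau L(d_n-\tfrac12d_{n+1})\big\|^2
+\Big(2c_n+\frac{c_{n+1}-c_{n-1}}2-\frac54\kappa\Big)\|d_{n+1}\|^2\\
&+\frac54\|d_{n+1}\|_B^2-(c_{n-1}-\kappa)\ip{d_n}{d_{n+1}}-\ip{Bd_n}{d_{n+1}} .
\end{align*}
By Young's inequality, the last two terms together are at least
\[
-T_n-\tfrac12|c_{n-1}-\kappa|\,\|d_{n+1}\|^2-\tfrac12\|d_{n+1}\|_B^2 .
\]
After setting aside the first square and $T_{n+1}-T_n$, we are left with $\frac14\|d_{n+1}\|_B^2+\beta_n\|d_{n+1}\|^2$, where, by \eqref{C},
\[
\beta_n=\tfrac52c_n+\tfrac12c_{n+1}-\tfrac54\kappa-\max\{\kappa,c_{n-1}\}
\ge\tfrac52c_n+\tfrac38\kappa-\tfrac54\kappa-\tfrac43c_n=\tfrac76\big(c_n-\tfrac34\kappa\big)\ge0 .
\]
As $\|d_{n+1}\|_B^2\ge\delta c_n\|d_{n+1}\|^2$, this proves \eqref{claim} with $\lambda_n=\frac12$.

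Fix $(x^*,y^*)\in S$. At this point the left side of \eqref{G} is nonnegative, so $\sum_{n=0}^NR_n\le E_0(x^*,y^*)$ for all $N$. Hence the last two terms of \eqref{claim} are summable. Using $c_n\ge\frac34\kappa$, we find in turn that
\begin{equation}\label{sum}
c_n\|d_{n+1}\|^2,\quad\|d_n\|^2,\quad\|e_n\|^2,\quad\|u_n\|^2,\quad|R_n|\qquad\text{are summable.}
\end{equation}
Summing \eqref{G} proves (i) with $C_0=\sum_n\max\{-R_n,0\}$. From \eqref{G} and Lemma~\ref{seq}(i) we also get, for every $(x^*,y^*)\in S$,
\begin{equation}\label{F}
E_n(x^*,y^*)\ \text{converges},\qquad\sum_{n\ge1}\big(\Lag(x_n,y^*)-v\big)<\infty .
\end{equation}
Thus $(x_n)$ and $(z_n)$ are bounded, and so is $(y_n)$, because $z_n-y_n\to0$.

Write $\xi_n=q_n(x^*)$ and $\eta_n=r_n(y^*)$. Inequalities \eqref{P} and \eqref{D} at $(x^*,y^*)$ yield
\[
\frac1\tau\ip{u_n}{y_n-y^*}\le\Lag_n-v\le\xi_{n-1}-\xi_n .
\]
The left side tends to $0$. So does the right side, since $\xi_n+\eta_n$ converges and $\eta_n-\eta_{n-1}\to0$. This completes (ii).

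We turn to (iii). By \eqref{D} and (ii),
\begin{equation}\label{ls}
(\forall y\in\dom g^*)\quad\limsup_{k\to\infty}\Lag(x_k,y)\le v .
\end{equation}
If $f$ is weakly lsc, every weak cluster point of $(x_n)$ therefore lies in $S_X$. Let $x',x''$ be two of them. By \eqref{F}, the sequence $c_n\big(\|x_n-x'\|^2-\|x_n-x''\|^2\big)$ converges. The bracket tends to $-\|x'-x''\|^2$ along one subsequence and to $\|x'-x''\|^2$ along another. Since $c_n\ge\frac34\kappa$ for large $n$, we get $x'=x''$.

For general $f$, put $Q_n=\limsup_{k}q_n(x_k)<\infty$. Apply \eqref{G} at $(x_k,y^*)$, let $k\to\infty$, and use \eqref{ls} with $y=y_n$. This gives
\[
Q_n+\eta_n\le Q_{n-1}+\eta_{n-1}+|R_{n-1}|,
\]
so $(Q_n)$ is bounded. For every $n\ge n_0$, the triangle inequality gives
\[
\limsup_{k\to\infty}\|x_k-x^*\|\le\sqrt{2Q_n/c_n}+\sqrt{2\xi_n/c_n}.
\]
If $(a_n)$ is unbounded, then $\sup_n c_n=\infty$, and so $x_k\to x^*$. As $x^*\in S_X$ was arbitrary, $S_X$ is a singleton.
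\end{proof}

\begin{remark}
Suppose that $L\ne0$ and that the stepsize conditions in \eqref{old} hold. With $s=\sqrt{\sigma\tau}\|L\|<1$ they give $c_n>\tau\|L\|^2/s$, which implies \eqref{C1}. Moreover, $R_n\ge0$ and, by Young's inequality, $r_{N+1}(y)+R_N\ge\frac{1-s}{2\tau}\|y-y_{N+1}\|^2$. Summing \eqref{G} therefore recovers the estimate of \cite[Theorem~3.3(i)]{BT}. The passage to the limit in \cite{BT} treats $(a_n)$ as convergent, which does not follow from $a_n-a_{n+1}\to0$. Our proof does not need this.
\end{remark}

\section{Convergence of the Dual Iterates}\label{s:dual}
We keep the hypotheses of Theorem~\ref{main} and the notation of Section~\ref{s:alg}, and write $\tilde y_N=\frac1N\sum_{n=1}^Ny_n$.

\subsection{From Means to Iterates}
The following Tauberian result needs no information on the increments of $(a_n)$. Testing a one-step inequality at other iterates is a familiar device in last-iterate analysis \cite{SZ}. Here we do so in both variables, so that the Lagrangian terms cancel.

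\begin{proposition}\label{taub}
Let $(x^*,y^*)\in S$, $\xi_n=q_n(x^*)$ and $\eta_n=r_n(y^*)$.
\begin{enumerate}[label=(\roman*)]
\item If the means of $(\eta_n)$ tend to $0$, then $\|y_N-y^*\|\to0$.
\item If the means of $(\xi_n)$ tend to $0$, then $\|y_N-\tilde y_N\|\to0$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $j,k\ge1$. The left side of \eqref{G} at index $j$ and point $(x_k,y^*)$ is at least $v-\Lag(x_k,y_j)$. At index $k$ and point $(x^*,y_j)$ it is at least $\Lag(x_k,y_j)-v$. Adding the two inequalities,
\begin{equation}\label{two}
\big[E_j(x_k,y^*)-E_{j-1}(x_k,y^*)\big]+\big[E_k(x^*,y_j)-E_{k-1}(x^*,y_j)\big]\le|R_{j-1}|+|R_{k-1}| .
\end{equation}
Put $E_\infty=\lim(\xi_n+\eta_n)$, $\rho_m=\sum_{n\ge m}|R_n|$ and $\omega_m=\xi_m+\eta_m-E_\infty+2\rho_m$. Then $\omega_m\to0$. By \eqref{sum}, $q_{k-1}(x_k)\to0$ and $r_{k-1}(y_k)\to0$.

For (i), sum \eqref{two} over $m<k\le j\le N$. The first bracket telescopes in $j$ and the second in $k$, so
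\[
\sum_{k=m+1}^N\big[E_N(x_k,y^*)-E_{k-1}(x_k,y^*)+E_k(x^*,y_k)-E_m(x^*,y_k)\big]\le2(N-m)\rho_m .
\]
Since $E_N(x_k,y^*)\ge\eta_N$ and $E_k(x^*,y_k)\ge\xi_k$, we obtain
\[
\eta_N\le\frac1{N-m}\sum_{k=m+1}^N\big[q_{k-1}(x_k)+\eta_{k-1}-\xi_k+\xi_m+r_m(y_k)\big]+2\rho_m .
\]
Fix $m$ and let $N\to\infty$. By hypothesis, the means of $\xi_k$ tend to $E_\infty$ and those of $\|y_k-y^*\|^2$ tend to $0$. Hence the means of $r_m(y_k)$ tend to $r_m(y^*)=\eta_m$. It follows that $\limsup_N\eta_N\le\omega_m$ for every $m$. Thus $z_N\to y^*$, and $y_N\to y^*$.

For (ii), sum \eqref{two} over $m<j\le k\le N$ instead:
\[
\sum_{k=m+1}^N\big[E_k(x_k,y^*)-E_m(x_k,y^*)+E_N(x^*,y_k)-E_{k-1}(x^*,y_k)\big]\le2(N-m)\rho_m .
\]
Consequently,
\[
\frac1{N-m}\sum_{k=m+1}^Nr_N(y_k)\le\frac1{N-m}\sum_{k=m+1}^N\big[r_{k-1}(y_k)+\xi_{k-1}-\eta_k+\eta_m+q_m(x_k)\big]+2\rho_m .
\]
Now the means of $\eta_k$ tend to $E_\infty$. Those of $\|x_k-x^*\|^2$ tend to $0$, because $c_k\ge\frac34\kappa$ for large $k$, so those of $q_m(x_k)$ tend to $\xi_m$. The right side again tends to $\omega_m$. The numbers $r_N(y_k)$ are uniformly bounded, so we conclude that $\frac1N\sum_{k=1}^Nr_N(y_k)\to0$. By convexity $r_N(\tilde y_N)\to0$, which proves (ii).
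\end{proof}

\subsection{Weak Convergence}
We use repeatedly that, for $x\in\dom f$, the function $\Lag(x,\cdot)$ is concave and weakly upper semicontinuous. Step~1 below is the ergodic form of Opial's argument \cite{Pas}. Step~3 is a weighted version of the monotonicity of proximal residuals \cite{BL}.

\begin{proof}[Proof of Theorem~\ref{main}(iv)]
\emph{Step 1: the candidate limit.} For $x\in\dom f$ and $y^*\in S_Y$, part (i) gives
\[
\Lag(x,\tilde y_N)\ge v-\frac{E_0(x,y^*)+C_0}{N}.
\]
So all weak cluster points of $(\tilde y_N)$ lie in $S_Y$. For $y',y''\in S_Y$, subtracting the two convergent sequences in \eqref{F} shows that $\ip{y_n}{y'-y''}$ converges, and $\ip{\tilde y_N}{y'-y''}$ has the same limit. If each of $y',y''$ is a weak cluster point of $(y_n)$ or of $(\tilde y_N)$, then $\ip{y'}{y'-y''}=\ip{y''}{y'-y''}$, that is, $y'=y''$. Hence $\tilde y_N\wto\hat y$ for some $\hat y\in S_Y$, and
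\begin{equation}\label{uniq}
\text{every weak cluster point of $(y_n)$ that lies in $S_Y$ equals $\hat y$.}
\end{equation}
If $\dom f=\{x^*\}$, then $\Lag(x^*,y_n)=\Lag_n\to v$, so all weak cluster points lie in $S_Y$ and $y_n\wto\hat y$. We assume from now on that $\dom f$ has at least two points.

\emph{Step 2: growth of the coefficients.} There is $C>0$ such that
\begin{equation}\label{grow}
(\forall n\ge1)\quad c_{n-1}\le Cn,\qquad\mu_n\le C(1+\|p_n\|).
\end{equation}
This is clear if $(c_n)$ is bounded. Otherwise $x_n\to\hat x$ by (iii). Fix $x\in\dom f\setminus\{\hat x\}$. Since
\[
\Lag(x,y_n)\le f(x)-f(\hat x)+\ip{L(x-\hat x)}{y_n}+v,
\]
the sequence $\Lag(x,y_n)-\Lag_n$ is bounded above by some $C'>0$. The two forms of \eqref{P} give
\[
q_n(x)\le q_0(x)+C'n,\qquad\frac{\mu_n}2\|x-x_n\|^2\le C'+\|p_n\|\,\|x-x_n\| .
\]
As $\|x-x_n\|\to\|x-\hat x\|>0$, we obtain \eqref{grow}.

\emph{Step 3: case (b).} We first show that $p_n\to0$. By \eqref{sub} and the monotonicity of $\partial g^*$,
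\begin{align*}
2\tau\ip{Ld_{n+1}}{e_{n+1}}&\ge2\ip{u_{n+1}-u_n}{e_{n+1}}\\
&=\|u_{n+1}\|^2-\|u_n\|^2+\|u_n-e_{n+1}\|^2-\tau^2\|L(d_{n+1}-d_n)\|^2 .
\end{align*}
Multiply \eqref{M} by $2c_n$, insert this bound, and use $2\ip{p_{n+1}-p_n}{p_{n+1}}\ge\|p_{n+1}\|^2-\|p_n\|^2$. For $U_n=\|p_n\|^2+c_{n-1}\|u_n\|^2/\tau$ we get
\[
U_{n+1}\le U_n+\frac{\mu_n}\tau\|u_n\|^2+\tau c_n\|L(d_{n+1}-d_n)\|^2+(c_{n-1}-c_{n+1})\,c_n\|d_{n+1}\|^2 .
\]
By (b), $c_{n-1}-c_{n+1}$ is bounded above. By \eqref{grow}, $c_n\le c_{n-1}+C(1+c_{n-1}\|d_n\|)=O(c_{n-1})$. In view of \eqref{sum}, the last two terms are thus bounded above by a summable sequence. Moreover, $\mu_n\le C(2+U_n)$ and $\|u_n\|^2$ is summable. Lemma~\ref{seq}(i) shows that $(U_n)$ converges. The limit is $0$, because $\sum_{n>n_0}U_n/c_{n-1}<\infty$ by \eqref{sum}, whereas $\sum_{n>n_0}1/c_{n-1}=\infty$ by \eqref{grow}. So $p_n\to0$.

By (b) and \eqref{grow}, the sequence $(\mu_n)$ is now bounded. Fix $x\in\dom f$, $\varepsilon>0$ and $m\ge1$, and let $D=\sup_n\|x-x_n\|^2$. Sum \eqref{P} over the indices $n+1,\dots,n+m$. As $n\to\infty$,
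\[
\sum_{i=1}^m\big[v-\Lag(x,y_{n+i})\big]\le(a_n-a_{n+m})\|x-x_n\|^2+o(1)\le(K+\varepsilon m)D+o(1).
\]
If $y_{n_k}\wto y'$, then $y_{n_k+i}\wto y'$ for each $i$, since $e_n\to0$. Therefore $v-\Lag(x,y')\le(K/m+\varepsilon)D$. Letting $m\to\infty$ and then $\varepsilon\to0$ gives $y'\in S_Y$. By \eqref{uniq}, $y_n\wto\hat y$.

\emph{Step 4: case (c).} By \eqref{F}, $\sum_n\|x_n-x^*\|^2<\infty$. Together with \eqref{grow}, this gives $\sum_n q_n(x^*)/n<\infty$. Lemma~\ref{seq}(ii) and Proposition~\ref{taub}(ii) show that $y_N-\tilde y_N\to0$. Hence $y_N\wto\hat y$.

\emph{Step 5: density one, and case (a).} Bounded sequences $(a_n)$ are covered by Step~3, so by (iii) we may assume that $x_n\to\hat x\in S_X$. By \eqref{sum} and \eqref{grow},
\[
\sum_{n\ge1}\frac{\|p_n\|^2}n\le C\sum_{n\ge1}c_{n-1}\|d_n\|^2<\infty .
\]
Thus the means of $\|p_n\|^2$, and hence those of $\|p_n\|$, tend to $0$. In particular, $p_n\to0$ along a set $I$ of density one. Suppose that $n_k\in I$, $y_{n_k}\wto y'$ and $\liminf_k\mu_{n_k}\ge\alpha$ for a real number $\alpha\ge0$. Passing to the limit in \eqref{P} gives
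\begin{equation}\label{qg}
(\forall x\in\dom f)\quad\Lag(x,y')\ge v+\frac\alpha2\|x-\hat x\|^2,
\end{equation}
and in particular $y'\in S_Y$.

If $\limsup_{n\in I}\mu_n>0$, then \eqref{qg} holds for some $y'$ and some $\alpha>0$. We are then in case (c), and the whole sequence converges weakly by Step~4.

Otherwise $\mu_n^+:=\max\{\mu_n,0\}$ tends to $0$ along $I$, while $\mu_n^+\le C(1+\|p_n\|)$ outside $I$. So the means of $\mu_n^+$ tend to $0$. Since $c_N\ge0$,
\[
\sum_{n=1}^N|\mu_n|=2\sum_{n=1}^N\mu_n^+-(c_N-c_0)\le2\sum_{n=1}^N\mu_n^++c_0=o(N).
\]
Hence $\mu_n\to0$ along a set $I'\subset I$ of density one. By \eqref{qg} with $\alpha=0$ and by \eqref{uniq}, $y_n\wto\hat y$ along $I'$.

Finally, let $Y$ be finite dimensional. Then the bounded sequence $r_n(\hat y)$ tends to $0$ along $I'$, so its means tend to $0$. Proposition~\ref{taub}(i), applied at $(\hat x,\hat y)$, gives $y_n\to\hat y$.
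\end{proof}

\begin{remark}\label{open}
We leave two questions open. The first is whether the whole dual sequence converges weakly when (a), (b) and (c) all fail. The second is the best constant in \eqref{C1}, where the increments are unrestricted. By Corollary~\ref{cor}(i) and Example~\ref{ex1}, in finite dimension it lies in $[\frac34,1]$.
\end{remark}

\section{Examples}\label{s:ex}
\subsection{Toy Examples}
The first two examples show that Corollary~\ref{cor}(ii) is sharp in its hypotheses on the stepsizes and on $f$.

\begin{example}\label{ex1}
We use the bilinear problem of \cite[Section~7]{BUG}: $X=Y=\R$, $f=g^*=0$ and $L=1$. Take $\tau=1$, $\sigma=\frac43$, $a_n\equiv0$ and $(x_0,y_0)=(1,\frac12)$. Then $c_n=\frac34\tau\|L\|^2$, and the iterates are $x_n=(-1)^n$ and $y_{n+1}=\frac32(-1)^n$. So convergence can fail as soon as equality is allowed in the first condition of \eqref{C2}.
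\end{example}

\begin{example}\label{ex2}
G\"uler \cite{Gul} (see also \cite{BBDHV}) constructed a proper lsc convex function $h$ on $\ell^2$ and a sequence $w_{n+1}=\prox_h(w_n)$ that converges weakly, but not in norm, to a minimizer $w$ of $h$. Since $\|w_n-w\|$ is nonincreasing, it is bounded away from $0$. Thus no subsequence converges in norm, and
\[
\Omega=\{(w_n,0):n\ge1\}\cup\{(w,1)\}
\]
is closed in $X=\ell^2\times\R$. Let $f(u,t)=h(u)$ on $\Omega$ and $f=+\infty$ elsewhere. This function is lsc and bounded below, hence $\lsc$-convex. Take $Y=\R$, $L(u,t)=t$ and $g=0$. Then $((w,1),0)\in S$. With $\sigma=1$, $\tau=\frac12$ and $a_n\equiv0$, the sequences $x_n=(w_{n+1},0)$ and $y_n=0$ form a run of Algorithm~\ref{alg} satisfying \eqref{C1} and \eqref{C2}. However, $x_n\wto(w,0)\notin\dom f$. So weak lower semicontinuity cannot be omitted.
\end{example}

\subsection{Applications}
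In the next two examples the algorithm never stops, condition \eqref{C} can be arranged in advance, and $a_n-a_{n+1}$ need not tend to $0$.

\begin{example}[Minimization on a sphere]
Let $X,Y$ be finite dimensional, $\ker L\ne\{0\}$, and let $g$ be finite and convex. Let $f$ be the indicator function of the unit sphere. By Fenchel duality, the convex problem on the unit ball has a saddle point $(x',y^*)$. Moving $x'$ along $\ker L$ to the sphere produces an element of $S$.

Let $P$ be the orthogonal projection onto $\ker L$, and choose $s_0\in X$ with $\|Ps_0\|>\tau\|L\|^2$. Combine the dual step with
\[
s_{n+1}=s_n-L^*y_{n+1},\qquad c_n=\|s_n\|,\qquad x_n=s_n/c_n .
\]
On the sphere $q_n(x)=c_n-\ip{s_n}x$, so $\ip{L^*y_{n+1}}{x}+q_n(x)-q_{n+1}(x)$ is constant there. By Proposition~\ref{three}, \eqref{incl} holds. Since $Ps_n=Ps_0$, we have $c_n\ge\|Ps_0\|$, which gives \eqref{C1}. By Corollary~\ref{cor}(i), $(x_n,y_n)$ converges to a saddle point $(\hat x,\hat y)$, and $\hat x$ is a global minimizer of $g\circ L$ on the sphere.

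Convexity of the norm gives
\[
-\ip{x_n}{L^*y_{n+1}}\le c_{n+1}-c_n\le-\ip{x_{n+1}}{L^*y_{n+1}} .
\]
As $\hat x$ minimizes $\ip{\cdot}{L^*\hat y}$ on the sphere, $a_{n+1}-a_n\to\frac12\|L^*\hat y\|$. This limit is positive whenever $v>\inf_Xg\circ L$, because $L^*\hat y=0$ would give $g\circ L\ge-g^*(\hat y)=v$ on $X$. So the last condition in \eqref{old} fails whenever the constraint raises the optimal value.
\end{example}

\begin{example}[Variable stepsizes]
Let Assumption~\ref{ass} hold with $f$ being $\alpha$-strongly convex, $\alpha>0$. By Proposition~\ref{three}, every positive sequence with $c_{n+1}\le c_n+\alpha$ is admissible, and Algorithm~\ref{alg} is the Chambolle--Pock iteration with primal stepsizes $1/c_n$. Case (c) applies, so under \eqref{C} the iterates converge weakly to a saddle point in any Hilbert space. The stepsizes may oscillate forever, or come arbitrarily close to $0$ and be reset infinitely often.
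\end{example}

\end{document}
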